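# WHEN IS A STOP-LOSS THE RIGHT RESPONSE TO MODEL RISK IN PAIRS TRADING?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pair trade is a bet on the mean reversion of a spread, and it is usually protected against model failure by a stop-loss. We ask which failures this protection is suited to. The spread is an Ornstein–Uhlenbeck process up to an unobserved exponential time of rate $\kappa$, after which its drift is zero or adverse. The investor maximizes expected profit net of a constant opportunity cost, and regret is measured against a spread which never breaks down. Our results concern the limit $\kappa\to0$, and we write $L=\log(1/\kappa)$. One explicit rule is optimal to within $o(\kappa)$, uniformly over all adverse drifts with a given bound, however they depend on the path. If the spread turns into a Brownian motion with zero or constant adverse drift, then the minimal regret has order $\kappa L^{1/4}$ or $\kappa L^{1/3}$, respectively, while every fixed, time-dependent, or trailing stop-loss has regret of order at least $\kappa L^{1/2}$. Within a class of regularly varying adverse drifts, a fixed stop-loss is asymptotically optimal precisely when reversion turns into repulsion at asymptotically the same rate.

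*Keywords:* Optimal stopping; pairs trading; opportunity cost; stop-loss; change point

2020 Mathematics Subject Classification: Primary 91G80; 60G40. Secondary 62L10

## 1. Introduction

An investor in a pair trade is long one asset and short another, and waits for the spread between them to revert. The usual model for the spread is

$$dX(t)=-\mu X(t)\,dt+\sigma\,dW(t),$$

where $\mu,\sigma>0$. In this model a more negative spread is a better investment. In practice the relation between the assets can end without notice, and so the position is abandoned when the spread reaches a stop-loss level $B$.

Optimal liquidation under a given stop-loss is studied in [4] and [10], and under a given trailing stop in [11]. Lindberg [13] adds an opportunity cost of rate $c$, and motivates the stop-loss by the difficulty of telling a good opportunity from a failed model. The failure itself is not part of these models. We include it, and ask *against which failures a stop-loss is the right protection, and what should be used against the others*.

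The opportunity cost is central to this question. A spread which has turned into a Brownian motion is a martingale, so without the cost nothing is lost on average by holding it. With the cost, waiting for it to recover is infinitely expensive.

We let the mean reversion end at a hidden exponential time of small rate $\kappa$, after which the drift is zero or adverse. Take $\mu=\sigma=1$ and $L=\log(1/\kappa)$. Our rule keeps the take-profit level of the model without breakdown, and abandons the trade as soon as

$$X(t)^2\ \ge\ 2L+4\log L-\int_0^t\big(X(r)^2-1\big)\,dr.$$

The tolerated displacement thus shrinks for as long as a large displacement persists. For bounded adverse drifts, an investor who knows the post-breakdown dynamics exactly can improve on this rule by only $o(\kappa)$. The stop-loss compares with the optimum as follows, where $M$ is an explicit constant depending on the failure.

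| Drift after the breakdown | Minimal regret | Regret of the best fixed stop-loss |
|---|---|---|
| $0$ | $M\kappa\,\frac{\sqrt\pi}{\Gamma(5/4)}L^{1/4}$ | $M\kappa L^{1/2}$ |
| $-\nu<0$, constant | $M\kappa\,(6\nu L)^{1/3}$ | $M\kappa L^{1/2}$ |
| $\sim\gamma X$ as $X\to-\infty$, with $\gamma>0$ | $M\kappa\,\frac{2\sqrt\gamma}{1+\gamma}L^{1/2}$ | $M\kappa L^{1/2}$ |

The entries are leading terms as $\kappa\to0$. The two columns agree only when $\gamma=1$.

The closest earlier work is that of Glover and Peskir [5]. With pairs trading in view, they solve exactly the problem of detecting a change between two known rates of mean reversion. Their criterion weighs false alarms against delay, and does not involve the profit on the trade. Dou et al. [2] detect a loss of mean reversion with unknown post-change coefficients. For a known hedge ratio, their delay bound is logarithmic in the run length. Liquidation after a hidden change between two constant drifts is treated in [3].

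The asymptotic theory of change detection in [8], [12], and [15] gives first-order optimality when the normalized log-likelihood ratio converges to a constant. We borrow its change-of-measure argument, and the minimal regrets in the last two rows of the table are in line with that theory. The convergence assumption fails in the first row. Our main theorem needs no such assumption, covers an infinite-dimensional class of failures, and has an additive error which vanishes on the scale of the delay. We also use the clock $\int X^2dt$ from [9], whose connection with the Bessel process of dimension $3/2$ is known from sequential unit root tests [14].

Section 2 formulates the problem. In Section 3 we prove the near optimality of the rule above, and in Section 4 we determine the cost of using a stop-loss instead.

## 2. The optimal stopping problem

We measure time in units of $1/\mu$ and the spread in units of $\sigma/\sqrt\mu$. Then $\mu=\sigma=1$, and the original $c>0$ and $\kappa$ are replaced by $c/(\sigma\sqrt\mu)$ and $\kappa/\mu$.

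Let $X$ be the coordinate process on $C[0,\infty)$, with right-continuous natural filtration $(\mathcal F_t)$ and $X(0)=x$. Under $\mathbb P$ it is the Ornstein–Uhlenbeck process. Under $\mathbb P_s$ the model breaks down at time $s$, so that

$$dX(t)=-X(t)\mathbf 1(t<s)\,dt-\nu(t)\mathbf 1(t\ge s)\,dt+dW(t).$$

We call $\nu$ the *failure*. It is a jointly measurable function of $s$, $t$, and the path up to time $t$, with $0\le\nu(t)\le K(1+|X(t)|)$ for some $K>0$. Girsanov's theorem applies to drifts of linear growth [7, Corollary 3.5.16]. Hence $\mathbb P_s$ has density $e^{\Lambda_s(t)}$ with respect to $\mathbb P$ on $\mathcal F_t$, where $\Lambda_s(t)=0$ for $t\le s$ and, under $\mathbb P_s$,

$$\Lambda_s(t)=\int_s^t(X-\nu)\,dW+\frac12\int_s^t(X-\nu)^2\,dr,\qquad t\ge s. \tag{1}$$

The breakdown time $\zeta$ is exponential with rate $\kappa$, and given $\zeta=s$ the spread has law $\mathbb P_s$. We denote the resulting expectation by $\mathbb E^\kappa$. A *rule* is an $(\mathcal F_t)$-stopping time $\tau$ with $\mathbb E^\kappa\tau<\infty$. We write

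$$\tau_B=\inf\{t:X(t)\le B\},\qquad \tau^a=\inf\{t:X(t)\ge a\}.$$

Our benchmark is the value $V$ of a trade which never breaks down, obtained by letting $B\to-\infty$ in the free-boundary problem of [13]. Explicitly,

$$V'(y)=2c\int_0^\infty e^{2yz-z^2}dz\quad\text{for }y\le b,\qquad V(y)=y\quad\text{for }y\ge b,$$

where $b$ is the unique point at which the first expression equals $1$. On $(-\infty,b)$ we have $\frac12V''-yV'=c$, $0<V'<1$, and $V''>0$. Also $V''(b-)=2(b+c)>0$. The function $u(y)=V(y)-y$ is therefore nonincreasing, and $0<u(y)\le b-y$ for $y<b$.

We fix $x<b$, and define the *regret* of a rule and the minimal regret as

$$R(\tau)=V(x)-\mathbb E^\kappa[X(\tau)-c\tau],\qquad R^*=\inf_\tau R(\tau).$$

The rules in this infimum may depend on the failure $\nu$.

## 3. The solution

From now on $\kappa$ is sufficiently small and $L=\log(1/\kappa)$. In this section, $C$ denotes positive constants which depend only on $c$, $x$, and $K$.

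We use two elementary facts repeatedly. First, there is a $\lambda>0$ with $\mathbb P(\tau^b>s)\le Ce^{-2\lambda s}$, and the moments of $X(s)$ under $\mathbb P$ are bounded in $s$. Hence, for each $k$,

$$\mathbb E[1+|X(s)|^k;\ \tau^b>s]\le C_ke^{-\lambda s}. \tag{2}$$

Second, for every $m$, every $s$, and every stopping time $\theta$,

$$\mathbb E_s\Big[\int_\theta^\infty\mathbf 1\big(t<\tau^b,\ X(t)\ge-m\big)\,dt\ \Big|\ \mathcal F_\theta\Big]\le C_m. \tag{3}$$

Indeed, the drift is bounded on $[-m-1,b]$. So whenever $X$ is in $[-m,b]$, it reaches $b$ within one unit of time with conditional probability bounded away from zero.

**Lemma 1.** *For every rule $\tau$,*

$$R(\tau)=\mathbb E\big[e^{-\kappa\tau}u(X(\tau));\ \tau<\infty\big]+\mathbb E\int_0^\tau e^{-\kappa t}(c+X)\mathbf 1(X>b)\,dt+\kappa\int_0^\infty e^{-\kappa s}D_s(\tau)\,ds, \tag{4}$$

*where all three terms are nonnegative and*

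$$D_s(\tau)=\mathbb E_s\Big[u(X(s))+\int_s^\tau(c+\nu)\,dt;\ \tau>s\Big].$$

*Proof.* Set $\theta=\tau\wedge\zeta$. Since $V'$ is bounded, Itô's formula gives

$$\mathbb E^\kappa[X(\theta)-c\theta]=V(x)-\mathbb E^\kappa u(X(\theta))-\mathbb E^\kappa\int_0^\theta(c+X)\mathbf 1(X>b)\,dt.$$

The expected net gain between $\theta$ and $\tau$ is $-\mathbb E^\kappa\int_\theta^\tau(c+\nu)\,dt$. We obtain (4) by conditioning on $\zeta$ and using that $\mathbb P_s=\mathbb P$ on $\mathcal F_s$. The second term is nonnegative because $b>-c$. ∎

A good rule cannot abandon the trade without strong evidence. To make this precise, put

$$b'=b-L^{-3},\qquad F_\tau=\{\tau<\tau^{b'},\ \tau\le L^2\}.$$

**Lemma 2.** *If $R(\tau)\le\kappa L$ then $\mathbb P(F_\tau)\le C\kappa L^7$. Moreover, for every $s$, every real $h$, and every stopping time $\theta$,*

$$\mathbb P_s\big(F_\tau,\ \tau\le\theta<\infty,\ \Lambda_s(\theta)\le h\big)\le Ce^h\kappa L^7. \tag{5}$$

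*Proof.* By (4), $R(\tau)\ge e^{-\kappa L^2}u(b')\mathbb P(F_\tau)$. Since $u''(b-)>0$, we have $u(b')\ge L^{-6}/C$, which gives the first claim. The event in (5) belongs to $\mathcal F_\theta$, and on it the density of $\mathbb P_s$ is at most $e^h$. ∎

We now define our candidate. Let $L'=L+2\log L$ and

$$Z(t)=\frac{X(t)^2}{2}+\frac12\int_0^t(X^2-1)\,dr,\qquad \rho=\inf\{t:Z(t)\ge L'\},\qquad \tau^*=\rho\wedge\tau^b.$$

By Itô's formula, $e^{Z(t)-Z(0)}$ is the density of Wiener measure with respect to $\mathbb P$ on $\mathcal F_t$. The maximal inequality gives $\mathbb P(\rho<\infty)\le C\kappa L^{-2}$. We also have $X(\rho)^2\le2L'+\rho$. Splitting according to whether $\rho\le L^2$, we obtain

$$\mathbb E\,u(X(\tau^*))\le CL\,\mathbb P(\rho<\infty)+C\,\mathbb E[\tau^b;\ \tau^b>L^2]\le C\kappa/L. \tag{6}$$

**Lemma 3.** *For all $s\ge0$ and all integers $n\ge0$,*

$$\mathbb P_s\big(\tau^*>s+n\sqrt L\ \big|\ \mathcal F_s\big)\le Ce^{2s/L-n/C}\,\mathbf 1(\tau^*>s).$$

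*Proof.* Let $t_k=s+k\sqrt L$ and

$$\xi_k=\frac1L\int_{t_k}^{t_{k+1}}\big((W(t_k)-W(t))^+\big)^2dt.$$

The $\xi_k$ are independent of each other and of $\mathcal F_s$, and their common law does not depend on $L$. Since $\nu\ge0$, we have $b-X(t)\ge(W(t_k)-W(t))^+$ for $t_k\le t<\tau^b$. Further, $X^2\ge\frac12(b-X)^2-b^2$. On $\{\tau^*>t_n\}$ it follows that

$$2L'>2Z(t_n)\ge\frac L2\sum_{k<n}\xi_k-s-(b^2+1)n\sqrt L.$$

Hence $\sum_{k<n}\xi_k\le5+2s/L+Cn/\sqrt L$. This has probability at most $e^{5+2s/L+Cn/\sqrt L}(\mathbb E_se^{-\xi_0})^n$, and $\mathbb E_se^{-\xi_0}<1$. ∎

In particular, $\tau^*$ is a rule. The next lemma is the key estimate. It says that very little time passes, on average, during which an investor who knows $\nu$ has enough evidence to stop while $\tau^*$ still continues. We set $s_0=(\log L)^2$ and $T=L^{0.51}$.

**Lemma 4.** *If $0\le\nu\le K$ and $s\le s_0$, then*

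$$\mathbb E_s\int_s^T\mathbf 1\big(t<\tau^*,\ \Lambda_s(t)>L-9\log L\big)\,dt\le CL^{-1/25}.$$

*Proof.* Call $t\in[s,T]$ *critical* if the indicator equals $1$. We show first that $Z$ is close to $L'$ at critical times. We then bound the critical time separately for large, moderate, and nonnegative values of the spread.

*Step 1: locating the critical times.* Factoring the density through the failure $\nu=0$ gives

$$\Lambda_s(t)=Z(t)-Z(s)-\int_s^t\nu\,dW+\frac12\int_s^t\nu^2dr. \tag{7}$$

Let $\Omega_0$ be the event that $|X|\le L^{0.1}$ on $[0,s]$, and that $|W(t)-W(s)|$ and $|\int_s^t\nu\,dW|$ are at most $L^{0.3}$ for $t\in[s,T]$. By Gaussian tail bounds and the exponential martingale inequality, $\mathbb P_s(\Omega_0^c)$ decays faster than any power of $L$. It therefore suffices to count critical times on $\Omega_0$.

Write $X^-=\max(-X,0)$ and $A(t)=\int_s^t(X^-)^2dr$. On $\Omega_0$, at a critical time $t$,

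$$|2Z(t)-X(t)^2-A(t)|\le CT. \tag{8}$$

In particular, $A(t)\le3L$.

Suppose that $z=X^-(t)\ge L^{1/3}$. For $r\in[s,t]$ we have $X(r)\le-z+K(t-r)+2L^{0.3}$, which is at most $-z/2$ if $t-r\le z/(4K)$. Since $X(s)>-z/2$, we must have $t-s>z/(4K)$. Thus $z^3/(16K)\le A(t)\le3L$.

In all cases, then, $X^-(t)\le CL^{1/3}$. Consequently,

$$\int_s^t\nu^2dr\le K\int_s^t\nu\,dr=K\big(X(s)-X(t)+W(t)-W(s)\big)\le CL^{1/3}.$$

Since $Z(s)\ge-s/2$, (7) shows that

$$Z(t)\ge L'-\delta,\qquad\text{where }\delta=CL^{1/3}. \tag{9}$$

*Step 2: critical times with $X\le-L^{1/5}$.* After time $s$,

$$dZ=\big(\tfrac12X^2-\nu X\big)\,dt+X\,dW.$$

Choose a convex $C^2$ function $\phi$ which vanishes below $L'-2\delta$ and has derivative $1$ above $L'-\delta$. Then $0\le\phi(Z)\le2\delta$ up to time $\tau^*$. Itô's formula, localization, and (3) give

$$\frac12\mathbb E_s\int_s^\infty X^2\,\mathbf 1(t<\tau^*,\ Z\ge L'-\delta)\,dt\le2\delta+K|b|\,\mathbb E_s\int_s^\infty\mathbf 1(t<\tau^b,\ X\ge0)\,dt\le CL^{1/3}.$$

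By (9), the critical times of this step contribute at most $CL^{1/3-2/5}=CL^{-1/15}$.

At all the remaining critical times, (8) and (9) imply that

$$A(t)\in J:=[2L-w,\ 2L+w],\qquad\text{where }w=CT.$$

*Step 3: critical times with $-L^{1/5}<X<0$.* Consider the unstopped process. We have $A(\infty)=\infty$, since $X(t)\le X(s)+W(t)-W(s)$. The relation $U(A(t))=X^-(t)^4/4$ defines a continuous process $U$, because $X^-$ vanishes on every interval where $A$ is constant. By Itô's formula and a time change,

$$dU(v)=\big(\tfrac32+\nu X^-\big)\,dv+2\sqrt{U(v)}\,d\beta(v),$$

where $\beta$ is a Brownian motion and $\nu X^-\ge0$ is evaluated in the new clock.

Let $U_0$ solve the same equation with drift $3/2$ and $U_0(0)=0$. For equations with a common $\frac12$-Hölder diffusion coefficient, the comparison theorem [6, Theorem VI.1.1] applies and gives $U\ge U_0$. The process $U_0$ is a squared Bessel process of dimension $3/2$. So $U_0(v)$ is gamma distributed with shape $3/4$ and scale $2v$, and its density at $y$ is at most $Cv^{-3/4}y^{-1/4}$.

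When $X<0$ we have $dt=dv/(2\sqrt U)$. The contribution of this step is therefore at most

$$\int_J\mathbb E_s\big[U_0(v)^{-1/2};\ U_0(v)<L^{4/5}\big]\,dv\le CwL^{-3/4}L^{1/5}\le CL^{-1/25}.$$

*Step 4: critical times with $X\ge0$.* Let $\theta$ be the first $t\ge s$ with $X(t)\ge0$ and $A(t)\in J$. If $\theta<\infty$ then $U_0$ has a zero in $J$. At the first such zero, the conditional mean of $U_0(2L+w)$ is at most $3w$. Markov's inequality gives

$$\mathbb P_s(\theta<\infty)\le2\,\mathbb P_s\big(U_0(2L+w)\le6w\big)\le C(w/L)^{3/4}.$$

By (3), this step contributes at most $C(w/L)^{3/4}\le CL^{-1/3}$. ∎

**Theorem 1.** *There are constants $C,\kappa_0>0$, depending only on $c$, $x$, and $K$, such that*

$$0\le R(\tau^*)-R^*\le C\kappa L^{-1/30}$$

*for all $\kappa\le\kappa_0$ and every failure with $0\le\nu\le K$. The rule $\tau^*$ depends on neither $\nu$ nor $K$.*

*Proof.* Lemma 3 and the tail bounds for $\tau^b$ give $D_s(\tau^*)\le C\sqrt L\,e^{-\lambda s}$. By (4) and (6), $R(\tau^*)\le C\kappa\sqrt L$. We need therefore only compare $\tau^*$ with rules $\tau$ for which $R(\tau)\le\kappa L$. The same bounds show that

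$$\frac{R(\tau^*)-R(\tau)}{\kappa}\le\frac CL+\int_0^{s_0}\mathbb E[u(X(s));\ \tau\le s<\tau^b]\,ds+(c+K)\int_0^{s_0}\!\!\int_s^\infty\mathbb P_s(\tau\le t<\tau^*)\,dt\,ds. \tag{10}$$

Below $b$, the drift of $X$ is at least $-(K+|b|)$. The maximum over $[0,1/L]$ of a Brownian motion with this drift has density at most $C\sqrt L$. Hence $\tau^b-\tau^{b'}>1/L$ with probability at most $CL^{-5/2}$, and

$$\int_0^T\mathbb P_s(\tau^{b'}\le t<\tau^b)\,dt\le C/L. \tag{11}$$

The same holds under $\mathbb P$. Together with Lemma 2, this gives $\int_0^{s_0}\mathbb P(\tau\le s<\tau^b)\,ds\le C/L$. By the Cauchy–Schwarz inequality, the first integral in (10) is at most $C(s_0/L)^{1/2}$.

Now fix $s\le s_0$ and consider the inner integral in the last term of (10). By Lemma 3, the times $t>T$ contribute at most $C/L$. For $t\le T$, the event $\{\tau\le t<\tau^*\}$ is contained in the union of

$$\{\tau^{b'}\le t<\tau^b\},\qquad F_\tau\cap\{\tau\le t,\ \Lambda_s(t)\le L-9\log L\},\qquad\{t<\tau^*,\ \Lambda_s(t)>L-9\log L\}.$$

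By (11), (5), and Lemma 4, these contribute at most $C/L$, $CTL^{-2}$, and $CL^{-1/25}$, respectively. The right-hand side of (10) is thus at most $Cs_0L^{-1/25}\le CL^{-1/30}$. ∎

The term $u(X(s))$ in $D_s$ shows that $R(\tau^*)\ge\kappa/C$. Hence we also have $R(\tau^*)/R^*\to1$, uniformly over the failures in Theorem 1.

## 4. The cost of a stop-loss

In this section the failure is fixed, and constants may depend on it. The regret of the best fixed stop-loss, combined with the best take-profit level, is

$$R^{\rm sl}=\inf_{B<x<a}R(\tau_B\wedge\tau^a).$$

We call a failure *divergent* if $\nu(t)=f(-X(t))$, where $f\ge0$ is a $C^1$ function of at most linear growth, which is regularly varying at $+\infty$ and has a limit $f_\infty\in(0,\infty]$ there. The index $p$ of $f$ then lies in $[0,1]$. Choose $y_0>0$ with $f>0$ on $[y_0,\infty)$, and define

$$g(y)=\frac{(y+f(y))^2}{2f(y)},\qquad G(y)=\int_{y_0}^yg(z)\,dz,\qquad \ell=G^{-1}(L).$$

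Since $g(y)\ge2y$, we have $\ell\le(1+o(1))\sqrt L$. The function $g$ is regularly varying of index $2-p$. We use three standard consequences of this, see [1, Section 1.5]:

- If $y\sim z\to\infty$, then $g(y)\sim g(z)$ and $G(y)\sim G(z)$.
- $G(y)\sim yg(y)/(3-p)$, so $G$ has index $3-p\ge2$.
- $G(y)/G(\ell)\ge\frac12(y/\ell)^{3/2}$ for $y\ge\ell$ and large $\ell$.

**Theorem 2.** *Let $\kappa\to0$.*

(i) *If $\nu=0$ then, with $M=c\,\mathbb E\int_0^{\tau^b}(b-X)\,dt$,*

$$R^*\sim\frac{\sqrt\pi}{\Gamma(5/4)}\,M\kappa L^{1/4},\qquad R^{\rm sl}\sim M\kappa\sqrt L.$$

(ii) *If the failure is divergent then, with $M=(1+c/f_\infty)\int_0^\infty\mathbb P_s(\tau^b=\infty)\,ds\in(0,\infty)$,*

$$R^*\sim M\kappa\ell,\qquad R^{\rm sl}\sim M\kappa\sqrt L.$$

*Moreover, $R^{\rm sl}/R^*\to1$ if and only if $f(y)/y\to1$ as $y\to\infty$.*

*Proof. Step 1: the minimal regret in* (i). By Theorem 1, (2), (4), and (6),

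$$R^*/\kappa=c\int_0^\infty e^{-\kappa s}\,\mathbb E_s(\tau^*-s)^+\,ds+O(1).$$

Condition on $\mathcal F_s$ on the event $\{\tau^*>s\}$, and put $Y=b-X$ and $y=Y(s)$. After time $s$, $Y$ is a Brownian motion. Weighting its law, killed at $0$, by $Y/y$ gives the law $\mathbb P^\uparrow$ of a three-dimensional Bessel process. Wald's identity then yields

$$\mathbb E_s[\tau^*-s\mid\mathcal F_s]=\mathbb E_s[Y(\tau^*)^2\mid\mathcal F_s]-y^2=y\,\mathbb E^\uparrow Y(\rho)-y^2. \tag{12}$$

The drift of $X$ is negative under $\mathbb P^\uparrow$, so the proof of Lemma 3 applies. It gives

$$\mathbb E^\uparrow Y(\rho)^2\le y^2+3\,\mathbb E^\uparrow(\rho-s)\le y^2+Ce^{2s/L}\sqrt L. \tag{13}$$

Let $Y_0$ be a three-dimensional Bessel process started at $0$. By scaling, we have the weak convergence of processes

$$\big(L^{-1/4}Y(s+t\sqrt L),\ L^{-1}Z(s+t\sqrt L)\big)\ \Longrightarrow\ \Big(Y_0(t),\ \frac12\int_0^tY_0^2\,dr\Big).$$

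The last component is strictly increasing. So $L^{-1/4}Y(\rho)$ converges in law to $Y_0(\rho_0)$, where $\int_0^{\rho_0}Y_0^2\,dr=2$.

By Itô's formula, $Y_0^4/4$ is a squared Bessel process of dimension $5/2$ in the clock $\int Y_0^2\,dr$. Hence $Y_0(\rho_0)^4/16$ is gamma distributed with shape $5/4$ and scale $1$, and

$$\mathbb E\,Y_0(\rho_0)=\frac{2\Gamma(3/2)}{\Gamma(5/4)}=\frac{\sqrt\pi}{\Gamma(5/4)}.$$

By (13) the means converge, and (12) divided by $L^{1/4}$ is at most $y(y+Ce^{s/L})$. Since $\mathbf 1(\tau^*>s)\to\mathbf 1(\tau^b>s)$, the claim follows from (2) and dominated convergence.

*Step 2: paths under a divergent failure.* The scale function of the post-breakdown diffusion is finite at $-\infty$. Hence $0<\mathbb P_s(\tau^b=\infty)\le\mathbb P(\tau^b>s)$, and $X(t)\to-\infty$ almost surely on $\{\tau^b=\infty\}$.

On this event, $N(t)=\int_s^t\nu\,dr$ satisfies $N(t)/t\to f_\infty$. Since $W(t)=o(t)$, we get $-X(t)\sim N(t)$. For large $t$ we have $\frac12(X-\nu)^2dt=g(-X)\,dN$. Thus (1) and the strong law for martingales give

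$$\Lambda_s(t)\sim G(N(t))\sim G(-X(t))\qquad\mathbb P_s\text{-a.s. on }\{\tau^b=\infty\}. \tag{14}$$

Given $\varepsilon>0$, there is an $m$ such that $c+\nu\le(1+c/f_\infty+\varepsilon)\nu+c\mathbf 1(X\ge-m)$. By (2) and (3), every stopping time $\tau\le\tau_B\wedge\tau^b$ therefore satisfies

$$D_s(\tau)\le(1+c/f_\infty+\varepsilon)\,\mathbb E_s[b-X(\tau);\ \tau>s]+C_\varepsilon e^{-\lambda s}, \tag{15}$$

where $C_\varepsilon$ does not depend on $B$.

*Step 3: the stop-loss, in both cases.* For $a\in\{b',b\}$ and $B\to-\infty$,

$$\mathbb P(\tau_B<\tau^a)=\frac{\int_x^ae^{y^2}dy}{\int_B^ae^{y^2}dy}=e^{-(1+o(1))B^2}. \tag{16}$$

If $\nu=0$ and $\tau=\tau_B\wedge\tau^a$, then on $\{\tau>s\}$

$$\mathbb E_s[\tau-s\mid\mathcal F_s]=(a-X(s))(X(s)-B). \tag{17}$$

For the upper bound, take $a=b$ and $B=-(1+\varepsilon)\sqrt L$. The first term of (4) is $o(\kappa)$ by (16), and the second vanishes. We apply dominated convergence to the third, using (17) in case (i) and (15) in case (ii). In the latter case, $(b-X(\tau))/|B|$ is bounded and tends to $\mathbf 1(\tau^b=\infty)$. Letting $\varepsilon\to0$ gives $\limsup R^{\rm sl}/(\kappa\sqrt L)\le M$.

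For the lower bound, let $\tau=\tau_B\wedge\tau^a$ satisfy $R(\tau)\le\kappa L$. Lemma 2 gives

$$\mathbb P(\tau<\tau^{b'})\le\mathbb P(F_\tau)+\mathbb P(\tau^b>L^2)\le C\kappa L^7.$$

This forces $a\ge b'$ and, by (16), $-B\ge(1-o(1))\sqrt L$. In case (i) we use (17). In case (ii), almost surely on $\{\tau^b=\infty\}$, we have $\tau=\tau_B$ for small $\kappa$ and $\int_s^\tau(c+\nu)\,dt\sim(1+c/f_\infty)|B|$. In both cases, Fatou's lemma gives $\liminf R^{\rm sl}/(\kappa\sqrt L)\ge M$.

*Step 4: the lower bound for $R^*$ in* (ii). By Step 3, it suffices to consider rules with $R(\tau)\le\kappa L$. Fix $s$ and $\varepsilon\in(0,1)$, and let $\theta$ be the first time at which $N=(1-\varepsilon)\ell$. Note that $G((1-\varepsilon)\ell)\le(1+o(1))(1-\varepsilon)^2L$. By Step 2, almost surely on $\{\tau^b=\infty\}$ we have, for all small $\kappa$,

$$\tau^{b'}=\infty,\qquad\theta\le L^2,\qquad\sup_{t\le\theta}\Lambda_s(t)\le(1-\varepsilon)L.$$

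We apply (5) at the stopping time $\tau$ with $h=(1-\varepsilon)L$, and find that $\mathbb P_s(\tau\le\theta,\ \tau^b=\infty)\to0$. On $\{\tau^b=\infty\}$,

$$\int_s^\theta(c+\nu)\,dt\sim(1+c/f_\infty)(1-\varepsilon)\ell.$$

Fatou's lemma and (4) now give $\liminf R^*/(\kappa\ell)\ge(1-\varepsilon)M$.

*Step 5: the upper bound for $R^*$ in* (ii). Take $B=-2\sqrt L$ and

$$\tau=\inf\{t:\Lambda_0(t)\ge L'\}\wedge\tau_B\wedge\tau^b.$$

The first term of (4) is $o(\kappa)$, by (16) and the maximal inequality for $e^{\Lambda_0}$. The second term vanishes.

On $\{\tau>s\}$ we have $\Lambda_s(\tau)=\Lambda_0(\tau)-\Lambda_0(s)\le L'+|\Lambda_0(s)|$. By (14), almost surely,

$$\limsup_{\kappa\to0}\frac{b-X(\tau)}{\ell}\,\mathbf 1(\tau>s)\le\mathbf 1(\tau^b=\infty). \tag{18}$$

In view of (15), it remains to show that the variables in (18) are uniformly integrable under the finite measure $\mathbf 1(\tau^b>s)\,d\mathbb P_s\,ds$.

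Let $\tilde G\ge0$ be a $C^2$ function equal to $\int_y^{y+1}G(z)\,dz$ for large $y$. Then $\tilde G\sim G$, $\tilde G'\sim g$, and $\tilde G''=o(g)$. Hence $f\tilde G'+\frac12\tilde G''\le(y+f)^2$ for large $y$. Itô's formula, (1), and (3) give, on $\{\tau>s\}$,

$$\mathbb E_s[\tilde G(-X(\tau))\mid\mathcal F_s]\le\tilde G(-X(s))+2\,\mathbb E_s[\Lambda_s(\tau)\mid\mathcal F_s]+C.$$

Since $\mathbb E\Lambda_0(s)^2\le C(1+s^2)$, the tail bounds for $\tau^b$ imply that

$$\int_0^\infty\mathbb E_s[\tilde G(-X(\tau));\ \tau>s]\,ds\le CL.$$

Finally, $(y/\ell)^{3/2}\le1+C\tilde G(y)/L$ for $y\ge0$. So the variables in (18) have bounded moments of order $3/2$, as required.

*Step 6: the last assertion.* We have shown that $R^{\rm sl}/R^*\sim\sqrt{G(\ell)}/\ell$. This tends to $1$ if and only if $G(y)\sim y^2$, which by regular variation is equivalent to $g(y)\sim2y$. With $r=f(y)/y$,

$$\frac{g(y)}{2y}=1+\frac{(r-1)^2}{4r},$$

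and this tends to $1$ if and only if $r\to1$. ∎

One might hope to repair the stop-loss by adding a deadline, by moving the level over time, or by letting it trail the running maximum $\bar X(t)=\max_{r\le t}X(r)$. For constant $\nu$, none of these changes improves the order of the regret.

**Theorem 3.** *Let $\nu\ge0$ be constant. There is a $C$ such that, for all small $\kappa$ and every rule of the form*

$$\tau=\inf\{t:(t,X(t),\bar X(t))\in\mathcal S\},$$

*where $\mathcal S$ is a closed set which may depend on $\kappa$, we have $R(\tau)\ge\kappa\sqrt L/C$.*

*Proof.* We may assume that $R(\tau)\le\kappa L$. By (4), it suffices to show that $D_s(\tau)\ge\sqrt L/C$ for $s\in[1,2]$. Consider the event

$$E=\Big\{\bar X(s)<\frac{x+b}2,\quad x-3\le X(s)\le x-2,\quad\mathbb P(F_\tau\mid\mathcal F_s)\le\kappa^{1/2}\Big\}.$$

By Lemma 2 and Markov's inequality, $\mathbb P(E)\ge1/C$. On $E$ we have $\tau>s$ almost surely, since otherwise $F_\tau$ has already occurred.

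Condition on $\mathcal F_s$ on $E$, restart the clock at $s$, and put $y=X(s)$. Let $\mathbb P^y$ be the Ornstein–Uhlenbeck law from $y$, and let $\mathbb Q^y_\nu$ be the law of Brownian motion from $y$ with drift $-\nu$. The running maximum is constant until the spread returns to $x$. Up to that time, the rule therefore agrees with the entrance time $S$ of $(t,X(t))$ into a fixed closed set $\mathcal S'$, and

$$\mathbb P^y(S<\tau^x,\ S\le L)\le\kappa^{1/2}. \tag{19}$$

Let $p_t$ be the transition density of the Ornstein–Uhlenbeck process killed at $x$, and let $q_t$ be that of Brownian motion. We claim that

$$p_t(y,z)\ge e^{-C(1+t+y^2+z^2)}q_t(y,z),\qquad y,z\le x-1. \tag{20}$$

For $t\le2$, the Brownian bridge from $y$ to $z$ stays within distance $1$ of the line segment with probability bounded away from zero. Such paths are not killed, and on them the Girsanov density $e^{Z(0)-Z(t)}$ is at least $e^{-C(1+y^2+z^2)}$. For $t>2$, we chain this bound over $\lfloor t\rfloor$ equal steps with intermediate points in $[x-2,x-1]$, and use $q_t\le1$. This proves (20).

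Fix a small $\varepsilon>0$, and let $I=(-\sqrt{\varepsilon L},\,x-1)$. Let $\theta$ be the minimum of $\varepsilon L$ and the exit time from $I$. For integers $0\le k\le\varepsilon L$, let $H_k$ be the event that, for some $t\in[k,k+1]$, we have $(t,X(t))\in\mathcal S'$ and $X\in I$ throughout $[k,t]$. Then $\{S<\theta\}\subset\bigcup_kH_k$.

While $X$ stays in $I$, the process $Z$ increases by at most $\varepsilon L$ in one unit of time. We use this bound after time $k$ and (20) up to time $k$. Together with (19), they give

$$\mathbb Q_0^y(H_k)\le e^{C(1+\varepsilon L)}\,\mathbb P^y(\tau^x>k,\ H_k)\le e^{C(1+\varepsilon L)}\kappa^{1/2},$$

where $C$ does not depend on $\varepsilon$. The density of $\mathbb Q^y_\nu$ with respect to $\mathbb Q^y_0$ on $\mathcal F_\theta$ is at most $e^{C\sqrt L}$. Summing over $k$ and fixing $\varepsilon$ small enough, we obtain $\mathbb Q^y_\nu(S<\theta)\le\kappa^{1/4}$.

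The mean of $\theta$ under $\mathbb Q_\nu^y$ is at least $\sqrt L/C$. Indeed, if $\nu=0$, the spread reaches the midpoint of $I$ before $x-1$ with probability at least $1/(C\sqrt L)$. It then stays in $I$ for a time $\varepsilon L$ with probability at least $1/C$. If $\nu>0$, then with probability at least $1/C$ the spread never reaches $x-1$, and on that event $\theta\sim\sqrt{\varepsilon L}/\nu$.

The remaining holding time is at least $S\wedge\theta$. Its mean is at least $\sqrt L/C-L\kappa^{1/4}$, and so $D_s(\tau)\ge\sqrt L/C$. ∎

These results are asymptotic, and we have not found the exact optimal rule for fixed $\kappa$. The advantage over a stop-loss grows slowly: the two leading terms in Theorem 2(i) are equal at $L\approx14.6$. They do not determine the size of the advantage at moderate breakdown rates.
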